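# Quantum anomaly detection for mixed states with near-optimal query complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-class support vector machine scores a new quantum state by its distance from a hyperplane fitted to $M$ 'normal' states. Liu and Rebentrost computed this score with resources logarithmic in $M$ for pure states and left the mixed case open. We treat arbitrary mixed states, given a unitary that prepares their purifications and its inverse. For regularisation $\lambda$ and error $\epsilon$, training and scoring together take $\tilde O(\lambda^{-1}\epsilon^{-1}+\lambda^{-5/4}\epsilon^{-1/2})$ queries, whatever the number, dimension and rank of the states. The gate count is logarithmic in their number and dimension. We also prove that $\Omega(\lambda^{-1}\epsilon^{-1}+\lambda^{-7/6}\epsilon^{-2/3})$ queries are necessary, even for pure states. Up to logarithmic factors, the algorithm is therefore optimal for $\epsilon\le\sqrt\lambda$, and this is exactly the range in which the rate $1/(\lambda\epsilon)$ is attainable.

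## I. Introduction

Quantum routines for linear algebra [1–3] underlie many proposals for machine learning, including the quantum support vector machine (SVM) [4]. They are especially natural when the data are quantum states, since no classical input has to be loaded. A basic task of this kind is to decide whether a device has produced a state unlike those it normally produces.

Liu and Rebentrost [5] gave two algorithms for this task, based on kernel principal component analysis (PCA) and on the least-squares one-class SVM. For $M$ pure training states of dimension $d$, their resources are logarithmic in $M$ and $d$. The SVM analysis assumes a low-rank kernel matrix and a regularisation parameter with $1/\lambda=O(\log M)$. For mixed states their cost is polynomial in $M$. They identified the efficient generation of the mixed state kernel matrix as an open problem.

Later algorithms detect anomalies by density estimation [6, 7] or from the spectrum of the average training state [8]. For the hinge-loss SVM, Gentinetta et al. [9] obtained an $M$-independent bound of $O(\lambda^{-5}\epsilon^{-10})$ measurements under an empirical assumption. The closest optimal result is due to Gil-Fuster et al. [10]. They showed that evaluating a pure state kernel model with *already trained* coefficients $\vec\alpha$ takes $\Theta(\|\vec\alpha\|_1/\epsilon)$ queries, and left training and mixed states open. For the one-class SVM, the worst case of $\|\vec\alpha\|_1$ is of order $1/\lambda$.

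General tools do not reach this rate once training is included. For pure states, singular value transformation [3] of the kernel matrix and amplitude estimation [11] give $\tilde O(\lambda^{-2}\epsilon^{-1})$ queries, or $\tilde O(\lambda^{-3/2}\epsilon^{-1})$ after the reweighting in Section IV B. Faster regularised solvers [12] need a block-encoding of the feature matrix, a square root of the kernel matrix. State preparation does not supply one.

Here we improve on these bounds and cover all mixed states. For $\epsilon\le\sqrt\lambda$, training and scoring together cost $\tilde\Theta(1/(\lambda\epsilon))$ queries, the worst-case cost of scoring alone. The main idea is to evolve $N$ registers under the kernel matrix using one shared helper state. At energy $\mu$ per register, this costs about $\sqrt N+N\sqrt\mu$ queries per unit time. For large $N$ we thus obtain the square-root saving of spectral amplification [13] without having a square root of the matrix. The implementation uses the transducers of Belovs, Jeffery and Yolcu [14], with Cayley time steps as in Chen et al. [15].

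Section II defines the problem and states the results. Section III proves the lower bound using pure states, and Section IV gives the algorithms for mixed states. Section V discusses what remains open. The appendices contain the supporting proofs.

## II. Anomaly detection with the superfidelity kernel

The training states are $\rho_1,\dots,\rho_M$ and the test state is $\rho_0$. We are given
$$U=\sum_{i=0}^M|i\rangle\langle i|\otimes U_i,\qquad U_i|0\rangle=|\psi_i\rangle_{\mathsf{SE}},\qquad \mathrm{tr}_{\mathsf E}|\psi_i\rangle\langle\psi_i|=\rho_i,$$
where $\mathsf{SE}$ has dimension $d$. A *query* is a controlled use of $U$ or $U^\dagger$. This is the control unitary of Ref. [5], with an environment $\mathsf E$ and the inverse added. We call an operation *known* if it does not depend on $U$. The notation $\tilde O$ hides powers of $\log(2/(\lambda\epsilon))$ and nothing that depends on $M$ or $d$.

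As in Ref. [5], the kernel is the superfidelity [16],
$$F_{ij}=\mathrm{tr}(\rho_i\rho_j)+s_is_j,\qquad s_i=\sqrt{1-\mathrm{tr}\rho_i^2}.$$
It is the Hilbert–Schmidt inner product of the unit vectors $\phi_i=\rho_i\oplus s_i$. For pure states it is the usual fidelity.

### A. Kernel PCA

Let $z_i=\phi_i-\frac1M\sum_{j\ge1}\phi_j$. For $M\ge2$, the PCA proximity measure of Ref. [5, Eq. (3)] in this feature space is
$$f_{\rm PCA}=\|z_0\|^2-\frac1{M-1}\sum_{i=1}^M\langle z_i,z_0\rangle^2 .$$
Unlike the Kraus-operator version that Ref. [5] uses for mixed states, it depends only on the density matrices. An algorithm for it will be a simple by-product of our construction.

### B. One-class SVM

Let $F=(F_{ij})_{i,j\ge1}$ and $\vec e=(1,\dots,1)^T$. The coefficients and the proximity measure are
$$\vec\alpha=(F+\lambda M)^{-1}\vec e,\qquad g=\sum_{i=1}^M\alpha_iF_{i0},\qquad f=|g-1|.\tag{1}$$
Ref. [5] writes $P_T$ for $\lambda$. It squares $f$ for mixed states, which does not change how test states are ranked.

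**Theorem 1.** *Let $\lambda,\epsilon\in(0,1]$. For arbitrary mixed states, $g$ and $f$ can be estimated to additive error $\epsilon$, with probability at least $2/3$, using*
$$\tilde O\!\left(\frac1{\lambda\epsilon}+\frac1{\lambda^{5/4}\epsilon^{1/2}}\right)$$
*queries and $\mathrm{poly}(1/\lambda,1/\epsilon)\cdot\log(Md)$ further one- and two-qubit gates.*

**Theorem 2.** *There is a constant $\epsilon_0>0$ with the following property. For all $\lambda\in(0,1]$ and $\epsilon\in(0,\epsilon_0]$, there are $M,d=O(\lambda^{-2}\epsilon^{-1})$ for which estimating $f$ to error $\epsilon$, with probability at least $2/3$, requires*
$$\Omega\!\left(\frac1{\lambda\epsilon}+\frac1{\lambda^{7/6}\epsilon^{2/3}}\right)$$
*queries. This holds even for pure states with no environment.*

In both theorems the first term dominates exactly when $\epsilon\le\sqrt\lambda$. This is a natural range of precision. If a hyperplane $\langle w,\phi\rangle=1$ contains the training data, then the root mean square of $f$ over that data is at most $\sqrt\lambda\,\|w\|$.

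## III. Pure state anomaly detection

We prove Theorem 2 with a training set that makes the SVM compare a hidden vector with its complex conjugate. Tang, Wright and Zhandry [17] showed that a comparison of this type, reality testing, is hard with $U$ and $U^\dagger$ alone. We need a bound that also tracks the precision.

### A. A hard training set

Let $n=\lceil1/\lambda\rceil$, and let $M$ be the least multiple of $12n$ with $M\ge10/(\lambda^2\epsilon)$. Take orthonormal vectors $|o\rangle$, $|*\rangle$, $|1,m\rangle$, $|2,m\rangle$ and $|\!\perp_i\rangle$, where $1\le m\le n$ and $0\le i\le M$. For hidden phases $\varphi_1,\dots,\varphi_n,\theta$, put
$$|h_1\rangle=\frac1{\sqrt n}\sum_me^{i\varphi_m}|1,m\rangle,\qquad |h_2\rangle=\frac{e^{i\theta}}{\sqrt n}\sum_me^{-i\varphi_m}|2,m\rangle .$$
Each state has the form $|\psi_i\rangle=|\zeta_i\rangle+\sqrt{1-\|\zeta_i\|^2}\,|\!\perp_i\rangle$. The training vectors $\zeta_i$ fall into three classes of equal size:
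$$\begin{aligned}
\mathrm A:&\quad \tfrac1{10}\big(|o\rangle+\sqrt\lambda\,|h_1\rangle\big),\\
\mathrm B:&\quad \tfrac12\big(|o\rangle\pm\sqrt\lambda\,(|h_2\rangle+|*\rangle)\big),\\
\mathrm C:&\quad \tfrac12\big(|o\rangle+\omega|1,m\rangle+\bar\omega|2,m\rangle\big),\qquad\omega^4=1 .
\end{aligned}$$
The two signs occur equally often in B, and all pairs $(m,\omega)$ occur equally often in C. We use two test vectors, $\zeta_0^\pm=\frac1{10}(|o\rangle\pm|*\rangle)$, with proximity measures $f_\pm$.

**Lemma 1.** *For $\epsilon\le\epsilon_0$ there are angles $\theta_\pm$, with $\Delta:=|\theta_+-\theta_-|=O(\epsilon\sqrt\lambda)$, such that for all $\varphi$ we have $f_--f_+\ge3\epsilon$ at $\theta_+$ and $f_--f_+\le-3\epsilon$ at $\theta_-$.*

The proof is in Appendix A. A constant number of runs of an estimator for $f$ therefore distinguishes $\theta_+$ from $\theta_-$ with probability $2/3$, for every $\varphi$. Let $q$ be the total number of queries in these runs.

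### B. Resources needed to find the phase

Let $v_i=h_1$ in class A, $v_i=\pm h_2$ in class B, and $v_i=0$ otherwise. Put
$$\gamma=\arctan\sqrt\lambda,\qquad X_\theta=\sum_i|i\rangle\langle i|\otimes|v_i\rangle\langle o| .$$
The states are prepared by a known unitary followed by the rotation $\exp[\gamma(X_\theta-X_\theta^\dagger)]$, and we take this product as $U$. Controls and inverses do not affect the estimates below.

The two rotations differ by at most $\gamma\Delta$ in norm. The hybrid argument [18] gives
$$q\gamma\Delta=\Omega(1),\tag{2}$$
so $q=\Omega(1/(\lambda\epsilon))$.

For the second term, choose $\varphi$ uniformly at random and keep it in a purifying register. As in Ref. [19], we use the Fourier basis $|\mathbf k\rangle$, $\mathbf k\in\mathbb Z^n$, for this register. It starts in $|\mathbf 0\rangle$, and $e^{i\varphi_m}$ acts as the shift $T_m$ that raises $k_m$ by one. Thus
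$$X_\theta=\frac1{\sqrt n}\sum_m\Big(P_A\otimes|1,m\rangle\langle o|\otimes T_m+e^{i\theta}P_B\otimes|2,m\rangle\langle o|\otimes T_m^\dagger\Big).$$
Here $P_A$ projects onto class A, and $P_B$ is the signed projector onto class B. All states that occur have finite Fourier support.

Write $|\mathbf k|=\sum_m|k_m|$. The contraction $X_\theta$ is a sum $X^++X^-$ of parts that change $|\mathbf k|$ by $\pm1$. Its commutator with $|\mathbf k|$ is
$$X^+-X^-=-i\,i^{|\mathbf k|}X_\theta\,i^{-|\mathbf k|},$$
which has norm at most one. Hence, at every stage of the algorithm, including partway through a rotation,
$$\langle|\mathbf k|\rangle\le2q\gamma.\tag{3}$$

We now change the purification, a device familiar from metrology [20]. Let $\nu=\sum_m\max(-k_m,0)$, and replace $X_\theta$ by $\tilde X_\theta=e^{-i\theta\nu}X_\theta e^{i\theta\nu}$. This changes neither the output distribution nor Eq. (3). With brackets denoting indicators,
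$$e^{-i\theta\nu}T_me^{i\theta\nu}=T_me^{i\theta[k_m<0]},\qquad e^{i\theta}e^{-i\theta\nu}T_m^\dagger e^{i\theta\nu}=T_m^\dagger e^{i\theta[k_m>0]} .$$
So $\tilde X_{\theta_+}-\tilde X_{\theta_-}=(e^{i\theta_+}-e^{i\theta_-})Y$, where
$$Y=\frac1{\sqrt n}\sum_m\Big(P_A\otimes|1,m\rangle\langle o|\otimes T_m[k_m<0]+P_B\otimes|2,m\rangle\langle o|\otimes T_m^\dagger[k_m>0]\Big).$$
The summands have orthogonal ranges, so $Y^\dagger Y\le|\mathbf k|/n$. Since $Y$ lowers $|\mathbf k|$ by exactly one, also $YY^\dagger\le(|\mathbf k|+1)/n$.

By Duhamel's formula and Eq. (3), each query increases the distance between the two purified states by at most $2\gamma\Delta\sqrt{(2q\gamma+1)/n}$. The final distance must be $\Omega(1)$, and Eq. (2) gives $q\gamma=\Omega(1)$. Therefore
$$(q\gamma)^{3/2}=\Omega(\sqrt n/\Delta)=\Omega(1/(\lambda\epsilon)).$$
Since $\gamma\le\sqrt\lambda$, we obtain $q=\Omega(\lambda^{-7/6}\epsilon^{-2/3})$. This proves Theorem 2. ∎

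## IV. Mixed state anomaly detection

Our algorithm consists of many operations close to the identity. Transducers [14] let us charge each of them a fraction of a query.

A *transducer* is a unitary $T=T_0(1\oplus O)$ on $\mathcal H\oplus\mathcal C$. Here $T_0$ is known, and $O$ is a direct sum of queries and identities. It *takes $\xi$ to $\xi'$ at cost $\|v\|^2$* if $T(\xi\oplus v)=\xi'\oplus v$. A unitary $Z$ *has cost $c$* if one transducer takes every $\xi$ to $Z\xi$, with $v$ linear in $\xi$ and $\|v\|^2\le c\|\xi\|^2$.

The following rules are essentially those of Ref. [14]. Appendix B proves them.

**Lemma 2.**

1. *Known unitaries have cost $0$ and queries have cost $1$. Costs add under composition. A direct sum of unitaries of cost $c$ has cost $c$.*
2. *Let $G$ be known and let $Z$ have cost $c$. If $G(1\oplus Z)$ or $(1\oplus Z)G$ maps $\xi\oplus v$ to $\xi'\oplus v$, then the associated transducer takes $\xi$ to $\xi'$ at cost at most $(1+c)\|v\|^2$.*
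3. *If a reflection $Z$ has cost $c$ and $|\tau|\le1$, then $e^{-i\tau Z}$ has cost $(1+c)|\tau|$.*
4. *If a transducer takes $\xi$ to $\xi'$ at cost $c$, then for every $q\ge1$ a unitary circuit with $2q$ queries maps $\xi$ to within $2\sqrt{c/q}$ of $\xi'$ in norm.*

Next we generate the features, including the non-polynomial coordinate $s_i$. Let $\kappa=\sqrt2-1$. The following lemma is proved in Appendix C.

**Lemma 3.** *For $\delta\in(0,1/2]$ there are unitaries $U^a,U^b$, controlled by the index $i$, that prepare states $|a_i\rangle,|b_i\rangle$ on enlarged registers $\mathsf{SE}$ with*
$$\mathrm{tr}_{\mathsf E}|a_i\rangle\langle b_i|=\kappa(\rho_i\oplus\tilde s_i),\qquad|\tilde s_i-s_i|\le\delta .$$
*They and their inverses have cost $c=O(\log(1/\delta))$, where we take $c\ge1$.*

For a probability vector $p$, define a helper state and its marginal on the index register $\mathsf I$ and the environment:
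$$|\chi\rangle=\sum_i\sqrt{p_i}\,|i\rangle_{\mathsf I}|b_i\rangle_{\mathsf{SE}},\qquad\omega=\mathrm{tr}_{\mathsf S}|\chi\rangle\langle\chi| .$$
We *encode* an index $|i\rangle$ as $|i,a_i\rangle$. Let $A_i,B_i$ be the coefficient matrices of $a_i,b_i$, with rows labelled by $\mathsf S$. Then $\mathrm{tr}_{\mathsf E}|a_i\rangle\langle b_i|=A_iB_i^\dagger$, and contracting indices gives
$$K_{ij}:=\langle i,a_i|\,\omega\otimes1_{\mathsf S}\,|j,a_j\rangle=\sqrt{p_ip_j}\;\mathrm{tr}\big[(A_iB_i^\dagger)^\dagger A_jB_j^\dagger\big].\tag{4}$$
So $0\le K\le1$. Also, $K$ is within $O(\delta)$ in norm of the weighted kernel matrix
$$K^\circ_{ij}=\kappa^2\sqrt{p_ip_j}\,F_{ij}.$$

Let $V$ swap the $\mathsf{IE}$ part of an encoded register with that of the helper. As in density matrix exponentiation [2], $\langle\chi|V|\chi\rangle=\omega$. Hence $V$, conjugated by the state preparations, is a unitary of cost $O(c)$ that contains $K$ as a block.

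### A. Quantum kernel PCA (mixed state)

Take $p_0=1/2$ and $p_i=1/(2M)$ for $i\ge1$. Put
$$|e\rangle=\frac1{\sqrt M}\sum_{i\ge1}|i\rangle,\qquad|u\rangle=\frac{|0\rangle-|e\rangle}{\sqrt2},\qquad\Pi=1-|0\rangle\langle0|-|e\rangle\langle e| .$$
Then
$$\langle u|K^\circ|u\rangle=\frac{\kappa^2}4\|z_0\|^2,\qquad\|\Pi K^\circ u\|^2=\frac{\kappa^4}{8M}\sum_{i\ge1}\langle z_i,z_0\rangle^2 .$$
Amplitude estimation [11] finds both numbers to error $O(\epsilon)$ with $O(1/\epsilon)$ uses of the block-encoding. With $\delta=\Theta(\epsilon)$, Lemma 2(4) gives $f_{\rm PCA}$ to error $\epsilon$ from $O(\epsilon^{-1}\log(2/\epsilon))$ queries.

### B. Quantum one-class SVM (mixed state)

The core task is to estimate
$$r=\langle u|\,\ell(K+\ell)^{-1}|u\rangle\in[0,1]$$
to error $\eta$, for a known unit vector $u$ and $\ell,\eta\in(0,1]$. We first turn $r$ into the phase of one register. We then accumulate that phase on $N$ registers, and finally recover $f$. Write $\Lambda=\ln(3/(\ell\eta))$.

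#### 1. Matrix inversion as a phase

Add an index $\emptyset$ with $p_\emptyset=0$ and $U_\emptyset=1$, so that $K|\emptyset\rangle=0$. Define
$$H=K+\ell D,\qquad D=1+|\emptyset\rangle\langle\emptyset|+|\emptyset\rangle\langle u|+|u\rangle\langle\emptyset| .$$
We have $1/3\le D\le3$, so $\ell/3\le H\le4$. The Schur complement formula gives
$$\langle\emptyset|\ell H^{-1}|\emptyset\rangle=\frac1{2-r}.\tag{5}$$

By a *routine* we mean a circuit on one index register and some ancillas. It starts in $|\iota\rangle=|\emptyset\rangle|0\rangle$ and uses two kinds of operation:

- known gates of the form $|\emptyset\rangle\langle\emptyset|\otimes G_1+(1-|\emptyset\rangle\langle\emptyset|)\otimes G_2$;
- evolutions $e^{\mp itPH}$, where $P$ is a control projector on at most two ancilla qubits.

**Lemma 4.** *Throughout a routine with $m$ evolutions, $\langle K\rangle\le3m\ell$.*

*Proof.* Initially $\langle K\rangle=0$, and the known gates commute with $K$. An evolution conserves $\langle(1-P)K\rangle$ and $\langle PK\rangle+\ell\langle PD\rangle$. Since $0\le PD\le3$, it changes $\langle K\rangle$ by at most $3\ell$. ∎

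We express $H^{-1}$ through evolutions, following the Fourier approach of Ref. [21]. Let $Z$ be a standard normal variable, and let $Y=C\Lambda/\ell$ for a large constant $C$. For $h>0$,
$$\int_0^\infty\Pr(Y|Z|>t)\sin(ht)\,dt=\mathbb E\,\frac{1-\cos(hYZ)}h=\frac{1-e^{-h^2Y^2/2}}h .$$
Draw $t$ from the density $\Pr(Y|Z|>t)/(Y\sqrt{2/\pi})$, cap it at $C\Lambda Y$, and round it to $O(\Lambda)$ bits. The cap is reached with probability at most $e^{-C^2\Lambda^2/2}$. On the spectrum of $H$, the Gaussian term is at most $e^{-C^2\Lambda^2/18}$. So for large enough $C$, Eq. (5) gives
$$\sigma:=\mathbb E_t\langle\emptyset|\sin(Ht)|\emptyset\rangle=\frac{\sqrt{\pi/2}}{C\Lambda}\left(\frac1{2-r}+\eta'\right),\qquad|\eta'|\le\frac\eta{20}.\tag{6}$$

Let $\mathcal V$ be the Hadamard test for $\sigma$, with $t$ held in superposition. It uses one controlled evolution per bit of $t$. If $Z_{\rm out}$ is the Pauli operator measured at the end, then $B=\mathcal V^\dagger Z_{\rm out}\mathcal V$ is a reflection with $\langle\iota|B|\iota\rangle=\sigma$.

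We use the following known conversion [22, 23]. With $O(\log(1/\delta'))$ controlled uses of such a reflection $B$ and of the reflection about $|\iota\rangle$, and with gates on extra ancillas, one maps $|\iota\rangle$ to within $\delta'$ of $e^{i\sigma}|\iota\rangle$. To control $B$ it suffices to control $Z_{\rm out}$, so the result is a routine.

Set $\delta'=1/(100N_{\max})$, where $N_{\max}=\Theta(\Lambda/\eta)$. The routine then has $m=O(\Lambda^2)$ evolutions, of total time $t=O(\Lambda^3/\ell)$.

#### 2. Exponentiating the kernel matrix on many registers

Take $N$ encoded registers, each with its own ancillas, and a single helper. A subscript $k=1,\dots,N$ denotes an operator on register $k$. Let $V_k$ be the swap $V$ between register $k$ and the helper. Define the projectors
$$Q_0=1-|\chi\rangle\langle\chi|,\qquad Q_k=1-\sum_i|i,a_i\rangle\langle i,a_i|_k,$$
and let $\mathcal X_0$ be their common kernel. On $\mathcal X_0$ we want the Hamiltonian $\hat K=\sum_kP_kK_k$. What we can apply without queries is
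$$J=\sum_kP_kV_k .$$
The next lemma is the key estimate. It shows that $J$ leaks little out of $\mathcal X_0$ when the average energy $\bar K=\frac1N\sum_kK_k$ is small.

**Lemma 5.** *For $x\in\mathcal X_0$ we have $Jx=\hat Kx+\sum_{k=0}^Ny_k$, where $Q_ky_k=y_k$ and*
$$\|y_0\|^2\le N\|x\|^2+N^2\langle x|\bar K|x\rangle,\qquad\sum_{k\ge1}\|y_k\|^2\le N\langle x|\bar K|x\rangle .$$

*Proof.* We have $(1-Q_0)Jx=\sum_kP_k\omega_kx$. By Eq. (4), $(1-Q_k)\omega_kx=K_kx$. So we may take $y_0=Q_0Jx$ and $y_k=Q_kP_k\omega_kx$. Since $\omega^2\le\omega$,
$$\|y_k\|^2\le\langle x|\omega_k|x\rangle=\langle x|K_k|x\rangle .$$

For $y_0$ we expand $\|Jx\|^2$. The diagonal terms contribute at most $N\|x\|^2$. For $k\ne l$, let $V_{kl}$ swap the $\mathsf{IE}$ parts of registers $k$ and $l$. Then $V_kV_l=V_{kl}V_k$, so
$$\langle\chi|V_kV_l|\chi\rangle=V_{kl}\,\omega_k=\omega_l^{1/2}V_{kl}\,\omega_k^{1/2}.$$
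The projector $P_kP_l$ commutes with these operators. By Cauchy–Schwarz, the $(k,l)$ term has modulus at most $\frac12\langle x|K_k+K_l|x\rangle$. Summing over pairs completes the proof. ∎

Reflections can cancel the leaked vectors exactly, as we show in Appendix D.

**Lemma 6.** *Fix $\tau,w_0,\dots,w_N>0$. There is a transducer that takes every $\xi\in\mathcal X_0$ to*
$$\frac{1-i\tau\hat K/2}{1+i\tau\hat K/2}\,\xi\qquad\text{at cost}\qquad O(c)\sum_{k=0}^N\left(w_k\|x\|^2+\frac{\|y_k\|^2}{w_k}\right).$$
*Here $x=\sqrt{\tau/2}\,(1+i\tau\hat K/2)^{-1}\xi$, and the $y_k$ are those of Lemma 5. The same holds with $\hat K$ replaced by $-\hat K$.*

**Proposition 7.** *Let a routine have $m\ge1$ evolutions of total time $t$, and output $|\Phi\rangle$. A unitary circuit prepares $|\Phi\rangle^{\otimes N}$ with clean workspace, to error $1/100$ in norm, using*
$$O\!\left(c\,\big(N+t\sqrt N+tN\sqrt{m\ell}\big)\right)\ \text{queries}.$$

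*Proof.* Preparing the helper, encoding the registers, and undoing both at the end cost $O(cN)$. The known gates of the routine act unchanged on encoded registers.

Cut each evolution into steps of length at most $\tau_0$. Replace a step of length $\tau$ by the transformation in Lemma 6, followed by $\prod_ke^{-i\tau\ell P_kD_k}$. Reverse both signs for a backward evolution. The error is $O(N^2\tau^2)$ per step, and so $O(tN^2\tau_0)$ in total. Choose $\tau_0$ to make this less than $\min(\ell/2,10^{-3})$. By Lemma 4, the state $\xi$ before each step then satisfies
$$\langle\xi|\bar K|\xi\rangle\le\mu:=4m\ell .$$

The operator $PD$ is a real combination of $O(1)$ commuting known reflections, with bounded coefficients. Conjugating them by $U^a$ gives their encoded versions. By Lemma 2(3), all the $D$ factors together cost $O(ctN\ell)$.

Since $\bar K$ commutes with $\hat K$, the vector $x$ in Lemma 6 satisfies $\|x\|^2\le\tau/2$ and $\langle x|\bar K|x\rangle\le\mu\tau/2$. Choose $w_0=\sqrt{N+N^2\mu}$ and $w_k=\sqrt\mu$ for $k\ge1$. Lemma 5 gives
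$$\sum_{k=0}^N\left(w_k\|x\|^2+\frac{\|y_k\|^2}{w_k}\right)\le\tau\big(w_0+N\sqrt\mu\big)\le\tau\big(\sqrt N+2N\sqrt\mu\big).$$
Summing over the steps gives the stated cost, independently of $\tau_0$. Lemma 2(4) turns the whole transducer into a circuit. ∎

#### 3. Proximity measure computation

Apply Proposition 7 to the routine constructed after Eq. (6). The resulting circuit multiplies its known initial state by $e^{iN\sigma}$, up to error $1/50$.

For each $N=1,2,4,\dots,N_{\max}$, run $O(\Lambda)$ Hadamard tests on this circuit. With probability at least $0.9$, they determine every $e^{iN\sigma}$ to within $1/10$. As in Kitaev's phase estimation [24], this fixes $\sigma\in[-1,1]$ to error $O(1/N_{\max})$. Accumulating a phase on parallel registers is standard in metrology and has been used for amplitude estimation [25]. The saving here comes from the shared helper.

By Eq. (6), we have now found $r$ to error $\eta$. Up to powers of $\Lambda$ and the factor $c$, the number of queries is
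$$\frac1{\ell\sqrt\eta}+\frac1{\eta\sqrt\ell}.\tag{7}$$

It remains to express $g$ through such numbers. We include the test state in the data with a small weight:
$$p_0=\frac\lambda{1+\lambda},\qquad p_i=\frac1{(1+\lambda)M}\quad(i\ge1),\qquad\ell=\kappa^2p_0 .$$
With $\beta_i=F_{i0}/\sqrt{\lambda M}$,
$$R:=\ell(K^\circ+\ell)^{-1}=\begin{pmatrix}2&\vec\beta^{\,T}\\ \vec\beta&1+F/(\lambda M)\end{pmatrix}^{-1}.$$
Block inversion gives $\langle0|R|0\rangle\ge1/2$ and
$$\langle0|R|e\rangle=-\langle0|R|0\rangle\;\vec\beta^{\,T}\Big(1+\frac F{\lambda M}\Big)^{-1}\frac{\vec e}{\sqrt M}=-\sqrt\lambda\,\langle0|R|0\rangle\,g.\tag{8}$$
The left side is half the difference between the values of $\langle u|R|u\rangle$ at $u=(|0\rangle\pm|e\rangle)/\sqrt2$. In particular, its modulus is at most $1/2$.

Take $\eta=\epsilon\sqrt\lambda/20$. Choose $\delta=\Theta(\ell\eta)$ so that $\|\ell(K+\ell)^{-1}-R\|\le\eta$, which gives $c=O(\Lambda)$. Estimate $r$ for these two vectors and for $u=|0\rangle$. All three estimates succeed with probability at least $0.7$. Both matrix elements in Eq. (8) are then known to within $2\eta$, and their ratio to within $10\eta$. This gives $g$ and $f$ to error $\epsilon$. Substituting $\ell=\Theta(\lambda)$ and $\eta=\Theta(\epsilon\sqrt\lambda)$ in Eq. (7) gives the query bound.

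Finally, the numbers of registers, time steps and operations within $U^b$ are all $\mathrm{poly}(1/\lambda,1/\epsilon)$. The only operations whose size depends on $M$ or $d$ are register swaps, tests for a fixed basis state, and preparations of uniform superpositions. Each takes $O(\log(Md))$ gates. Appendices B and D show that assembling them adds only a factor $\mathrm{poly}(1/\lambda,1/\epsilon)$. This proves Theorem 1. ∎

## V. Discussion

With purified access, both proximity measures can be computed for mixed states using resources logarithmic in $M$ and $d$, with no rank assumption. For the one-class SVM, the query complexity is $\tilde\Theta(1/(\lambda\epsilon))$ when $\epsilon\le\min(\sqrt\lambda,\epsilon_0)$. Replacing $|e\rangle$ in Eq. (8) by a state of real labels gives the same algorithm for kernel ridge regression.

The second term in Theorem 2 comes from the lack of complex conjugation. Suppose the states are pure, with no environment, and that $U^*$ and $U^T$ are also available. Then $\sum_i\sqrt{p_i}\,|\psi_i\rangle|\psi_i^*\rangle\langle i|$ can be block-encoded, and it is a square root of the weighted kernel matrix. Singular value transformation, amplitude estimation and Eq. (8) give $\tilde O(1/(\lambda\epsilon))$ queries at every precision. Conjugate queries therefore give a polynomial advantage for this learning problem.

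Our bounds do not match for $\epsilon>\sqrt\lambda$. At small constant error, the exponent of $1/\lambda$ lies between $7/6$ and $5/4$, and we have not determined it. We have also not optimised the polynomial in the gate count.

## Appendix A: Proximity measure of the hard training set

We prove Lemma 1. Let $\vec\alpha'$ and $g'$ be given by Eq. (1) with the kernel $|\langle\zeta_i|\zeta_j\rangle|^2$. This changes only the diagonal of $F$, by at most one in each entry. The resolvent identity gives $|g-g'|\le1/(\lambda^2M)\le\epsilon/10$.

Put $W=\sum_i\alpha_i'|\zeta_i\rangle\langle\zeta_i|$ and $r_i=1-\langle\zeta_i|W|\zeta_i\rangle=\lambda M\alpha_i'$. Writing $\mathbb E$ for the average over the training set,
$$g'=\langle\zeta_0|W|\zeta_0\rangle,\qquad\lambda W=\mathbb E\big[r_i|\zeta_i\rangle\langle\zeta_i|\big].\tag{A1}$$
Thus $W$ minimises $\mathbb E\,r_i^2+\lambda\|W\|_2^2$. Comparison with $W=0$ gives $\mathbb E\,r_i^2\le1$ and $\|W\|\le\lambda^{-1/2}$.

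Some index in class B has $|r_i|\le\sqrt3$. For that index,
$$\big|4\langle\zeta_i|W|\zeta_i\rangle-W_{oo}\big|\le\|W\|\big(2\sqrt{2\lambda}+2\lambda\big)<5,$$
so $|W_{oo}|<16$. The residual $r_A$ of class A then satisfies $|1-r_A|\le(16+3)/100$, so $r_A\in[0.8,1.2]$. Equation (A1) also gives $|W_{**}|\le1/4$.

Let $y=(y_1,y_2,y_*)\in\mathbb C^n\oplus\mathbb C^n\oplus\mathbb C$ be the part of $W|o\rangle$ orthogonal to $|o\rangle$. Write each training vector as $a(|o\rangle+|\xi\rangle)$. Equation (A1) says that $\lambda y=\mathbb E[ra^2\xi]$. Classes B and C are symmetric under $\xi\mapsto-\xi$, so for them only the odd part of $r$ contributes. That part is $-2a^2\,\mathrm{Re}\langle\xi|y\rangle$.

Set
$$h_m=\frac{e^{i\varphi_m}}{\sqrt n},\quad\beta=\frac1{48n\lambda}\in\Big[\frac1{96},\frac1{48}\Big],\quad b=\frac{r_A}{300\sqrt\lambda},\quad\tau=\mathrm{Re}\big(\langle e^{i\theta}\bar h|y_2\rangle+y_*\big).$$
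Since $\omega^2$ averages to zero in class C, the equation for $y$ becomes
$$y_1+\beta(y_1+\bar y_2)=bh,\qquad y_2+\beta(y_2+\bar y_1)=-\frac\tau{24}e^{i\theta}\bar h,\qquad y_*=-\frac\tau{24}.$$
Eliminating $y_1$ gives
$$(1+2\beta)y_2=-\beta b\,\bar h-(1+\beta)\frac\tau{24}e^{i\theta}\bar h .$$
Substituting this in the definition of $\tau$ gives $y_*=\beta b\cos\theta/(26+51\beta)$. Hence
$$g'_\pm=\frac{W_{oo}+W_{**}}{100}\pm\frac{\Gamma r_A\cos\theta}{\sqrt\lambda},\qquad\Gamma=\frac\beta{15000\,(26+51\beta)} .$$

Let $\epsilon_0$ be a quarter of the least possible value of $\Gamma$. Choose $\theta_\pm\in[\pi/3,2\pi/3]$ with $\cos\theta_\pm=\pm2\epsilon\sqrt\lambda/\Gamma$. Then $\Delta=O(\epsilon\sqrt\lambda)$.

The first term of $g'_\pm$ has modulus below $0.17$, and the second has modulus between $1.6\epsilon$ and $2.4\epsilon$. So $g_\pm<1$ and $f_--f_+=g_+-g_-$. This difference has the sign of $\cos\theta$ and modulus at least $3.2\epsilon-0.2\epsilon=3\epsilon$. ∎

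## Appendix B: Composing and running transducers

We prove Lemma 2.

(1) For a query, take $\mathcal C=\mathcal H$ and $v=\xi$, and let $T_0$ exchange the two summands. For a composition, take $\mathcal C=\mathcal C_1\oplus\mathcal C_2$. Apply $O_1\oplus O_2$ first, and then the two known unitaries in order. For a direct sum, take the direct sum of the transducers. Linearity of $v$ also allows tensoring with an identity.

(2) By (1), the given product has a transducer that takes $\xi\oplus v$ to $\xi'\oplus v$ at cost at most $c\|v\|^2$. Regard the summand containing $v$ as part of $\mathcal C$.

(3) Let $\tau\ge0$, replacing $Z$ by $-Z$ if necessary. Choose $a\in[0,1]$ with $\sin\tau=(1-a^2)/(1+a^2)$, and put
$$G=\begin{pmatrix}a&\sqrt{1-a^2}\\ \sqrt{1-a^2}&-a\end{pmatrix},\qquad v=\sqrt{1-a^2}\,(1-iaZ)^{-1}\xi .$$
Then $G(1\oplus(-iZ))$ maps $\xi\oplus v$ to $e^{-i\tau Z}\xi\oplus v$, and $\|v\|^2=\sin\tau\,\|\xi\|^2$. Apply (2).

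(4) On $\mathcal H^{\oplus q}\oplus\mathcal C$, spread $\xi$ evenly over the $q$ copies of $\mathcal H$. Apply $T$ to each copy together with $\mathcal C$, in turn, and undo the spreading. If $\mathcal C$ held $v/\sqrt q$, the output would be exactly $\xi'\oplus v/\sqrt q$. Omitting this vector at both ends causes an error of at most $2\|v\|/\sqrt q$. ∎

In a circuit, a direct sum is stored as a label beside a common data register. Controlled swaps move the registers on which $O$ acts to a fixed position. Each use of $T$ therefore needs one controlled $U$ and one controlled $U^\dagger$. The unitary $T_0$ consists of the known operations of the construction, conditioned on the label. The number of labels, and the overhead per gate, are polynomial in the number of operations composed.

## Appendix C: Generating the states $|a_i\rangle$ and $|b_i\rangle$

We prove Lemma 3. All operations below are controlled by $i$.

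Let $A$ be the two-query circuit for the swap test on two copies of $\rho_i$. Its outcome is $1$ with probability $s_i^2/2=\sin^2\vartheta$, where $\vartheta\in[0,\pi/4]$. The Grover operator $\mathcal G=(2|0\rangle\langle0|-1)A^\dagger Z_{\rm out}A$ satisfies
$$(\mathcal G^k+\mathcal G^{-k})|0\rangle=2\cos(2k\vartheta)|0\rangle .$$
With one more qubit, define the reflections
$$Z_k=|0\rangle\langle1|\otimes\mathcal G^k+|1\rangle\langle0|\otimes\mathcal G^{-k},$$
which have cost $O(|k|)$. The Fourier series of the absolute value is
$$\vartheta=\frac\pi4-\frac2\pi\sum_{k\ge1,\ k\text{ odd}}\frac{\cos2k\vartheta}{k^2}.$$
It shows that
$$\Theta=\frac\pi4Z_0-\frac1\pi\sum_{|k|\le k_0,\ k\text{ odd}}\frac{Z_k}{k^2}$$
acts on $\mathbb C^2\otimes|0\rangle$ as $(\vartheta+O(1/k_0))\sigma_x$. Therefore
$$\langle0|\,ie^{-i\Theta}\sigma_x|0\rangle=s_i/\sqrt2+O(1/k_0).$$

Take $k_0=O(1/\delta)$. Let $L_i$ be $ie^{-i\Theta}\sigma_x$, with the exponential replaced by a first-order product formula of $O(1/\delta)$ steps. The coefficients of $\Theta$ have bounded absolute sum, so suitable constants give $|\langle0|L_i|0\rangle-s_i/\sqrt2|\le\delta/\sqrt2$. By Lemma 2(3), $L_i$ and its inverse have cost
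$$O\Big(1+\sum_{k\le k_0}k/k^2\Big)=O(\log(1/\delta)).$$

Add one flag qubit to each of $\mathsf S$ and $\mathsf E$, and add the register of $L_i$ to $\mathsf E$. Prepare
$$\begin{aligned}
|a_i\rangle&=\sqrt\kappa\,|00\rangle|\psi_i\rangle|0\rangle+\sqrt{1-\kappa}\,|11\rangle|0\rangle|0\rangle,\\
|b_i\rangle&=\sqrt\kappa\,|00\rangle|\psi_i\rangle|0\rangle+\sqrt{1-\kappa}\,|11\rangle|0\rangle\,L_i|0\rangle .
\end{aligned}$$
The flag in $\mathsf E$ removes the cross terms from the partial trace. Since $1-\kappa=\sqrt2\,\kappa$, the lemma holds with $\tilde s_i=\sqrt2\,\langle0|L_i^\dagger|0\rangle$. ∎

## Appendix D: Generating one step of the evolution

We prove Lemma 6. Let $\mathcal X$ be the full space of the $N$ registers and the helper. Take one copy of $\mathcal X$ for each label $k\in\{*,0,\dots,N\}$. Put $w_*=2/\tau$, and let $w$ be the sum of all $N+2$ weights. Define an isometry $L$ and a known unitary $G$ by
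$$Lx=\bigoplus_k\sqrt{w_k/w}\;x,$$
$$G=2w\,L(w+iJ)^{-1}L^\dagger-1=L\,\frac{w-iJ}{w+iJ}\,L^\dagger-(1-LL^\dagger).$$

Set $y_*=\hat Kx$, and let $\Xi$ be the vector with components
$$\Xi_k=\sqrt{w_k}\,x+\frac{i\,y_k}{\sqrt{w_k}} .$$
By the definition of $x$, we have $\Xi_*=\xi$. By Lemma 5, $L^\dagger\Xi=w^{-1/2}(w+iJ)x$. Hence
$$(G\Xi)_k=\sqrt{w_k}\,x-\frac{i\,y_k}{\sqrt{w_k}} .$$
The component with label $*$ is the required output.

For $k\ge0$ we have $Q_kx=0$ and $Q_ky_k=y_k$. The reflection $1-2Q_k$, which has cost $O(c)$, therefore restores $\Xi_k$. The same relations give $\|\Xi_k\|^2=w_k\|x\|^2+\|y_k\|^2/w_k$. Lemma 2(2), with $v=\bigoplus_{k\ge0}\Xi_k$, proves the claim. Replacing $J$ by $-J$ gives the backward step. ∎

To implement $G$ with gates, replace $(w-iJ)/(w+iJ)$ by $\prod_ke^{-2iP_kV_k/w}$. This takes $O(N\log(Md))$ gates and has error $O(N^2\tau^2)$, because $w\ge2/\tau$. The isometry $L$ acts only on the label.

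If the circuit in Proposition 7 uses its transducer $q$ times, these replacements cause total error $O(qtN^2\tau_0)$. Since $q$ does not depend on $\tau_0$, an inverse-polynomial $\tau_0$ makes this error as small a constant as required, with no extra queries.
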